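\documentclass[12pt]{article}

\usepackage{latexsym,amssymb,amsfonts,amsmath}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\def\R{\mathbb{R}}
\def\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf A Necessary and Sufficient Convergence Condition}

\vspace{5pt}

{\Large \bf for the Decentralized Penalty Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}
\hrule
\vspace{10pt}

{\bf Abstract:} We study Konnov's decentralized penalty iteration for convex
multi-agent problems whose private constraints may be inconsistent. The agents
may work at arbitrary speeds, use arbitrarily old data, and choose their penalty
parameters in any manner. We prove that such a schedule brings every agent to its
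optimal set in every convex problem with a nonempty bounded solution set if and
only if it solves one fixed least squares problem. No coercivity, smoothness,
strong convexity, constraint qualification, or stopping test is required.
We then derive exact conditions on the penalty parameters for synchronous
networks and for networks with growing delays.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} {65K05, 90C25, 68M14, 68W15, 93A14}


\section{Introduction}\label{sc:1}

Suppose that $m$ agents are joined in a network and that only the $i$-th agent
knows a convex function $f_i$ and a convex closed set $X_i\subset\R^n$.
Their common problem is
\begin{equation}\label{eq:1.1}
 \min_{v\in X_1\cap\dots\cap X_m}\to\sum_{i=1}^m f_i(v).
\end{equation}
Since nobody sees all the constraints, they may be in conflict.
Konnov \cite{Kon20} gave each agent its own copy $x_i\in X_i$ of the variable,
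measured the disagreement along a cycle by a quadratic penalty $p(x)$, and
proposed to minimize $f(x)=\sum_i f_i(x_i)$ over the minimizers of $p$ on
$X=X_1\times\dots\times X_m$. This problem reduces to (\ref{eq:1.1}) if the
constraints are consistent. At stage $s$ of his method (DPM), the agents make
synchronous forward-backward steps for the function
$p(x)+\sum_i\varepsilon^s_if_i(x_i)$ until a step has length at most
$\theta_s$; the last point is denoted by $u^s$. The main theorem of
\cite[Section 4]{Kon20} assumes that $p$ attains its minimum on $X$, that $f$ is
coercive on $X$, and that for all $i,j$
\begin{gather}
 \varepsilon^s_i\searrow0,\qquad \varepsilon^s_i/\varepsilon^s_j\to1, \label{eq:1.2}\\
 \theta_s/\varepsilon^s_i\to0. \label{eq:1.3}
\end{gather}
It states that the stages are finite, that $\{u^s\}$ has limit points, and that
all of them are solutions. Thus the agents need common rounds, a global stopping
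test, and matching parameters. Protocols that relax this coordination are
described in \cite[Section 5]{Kon20} without a convergence proof.

Two groups of results are close to this theorem. The first concerns diagonal
methods for hierarchical minimization. Cabot \cite{Cab05}, Solodov \cite{Sol07},
and Latafat et al.\ \cite{LTVP} showed that one step per value of the parameter is
enough if the parameter decreases to zero and is not summable, the solution set is
bounded, and the upper level cost is bounded below. Rates and convergence of the
iterates under growth conditions are given in \cite{BCCH}. These methods are
synchronous and have one common parameter.

The second group concerns asynchronous methods; see \cite{BT89}. Uneven update
rates may bias the limit \cite{AR}. Zhang and You \cite{ZY} removed this bias for
unconstrained convex problems with bounded subgradients and bounded delays.
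Hannah and Yin \cite{HY} admitted unbounded delays, with step-sizes that depend
on the delays or on their distribution. The closest work is that of Wu et al.\
\cite{WLMJ}, who studied a proximal gradient iteration with a fixed penalty and
delay-free step-sizes. They proved convergence for convex costs under bounded
delays and for strongly convex costs under total asynchrony. Their limit solves
the penalized problem and is in general not a solution of (\ref{eq:1.1}).

In this paper we determine all the schedules for which Konnov's iteration works
on the whole class of convex problems. A schedule specifies who updates when,
how old the data are, and which parameters are used. Our main result,
Theorem \ref{thm:4.1}, says that a schedule brings each agent to its optimal set
in every convex problem with a nonempty bounded solution set if and only if it does
so in the single unconstrained problem with $f_i(v)=\frac12\|v-e_i\|^2$, where
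$e_1,\dots,e_m$ are the coordinate vectors of $\R^m$. Nothing else is assumed about
the delays and the penalty parameters. The costs need not be bounded below, and
the constraints may be inconsistent.

The criterion is a linear recursion and can often be resolved explicitly.
For synchronous networks we obtain the exact replacement for
(\ref{eq:1.2})--(\ref{eq:1.3}); it allows the ratios
$\varepsilon_i/\varepsilon_j$ to have no limit. For delays of order $k^\mu$,
$\mu<1$, and parameters $k^{-\nu}$, convergence is guaranteed exactly when
$\mu+\nu\le1$. The convergence statement of \cite{Kon20} is recovered without
coercivity.

The passage from test functions to all functions is in the spirit of Korovkin's
theorem \cite{Kor53}. The small corrections that we add to Lyapunov functions
follow the perturbed test function technique of stochastic approximation
\cite{KY03}.

The paper is arranged as follows. Section \ref{sc:2} collects properties of
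linear recursions with delays. Section \ref{sc:3} states the problem and the
method. The criterion is proved in Section \ref{sc:4} and turned into parameter
rules in Section \ref{sc:5}. Section \ref{sc:6} deals with the feasibility
problem, and Section \ref{sc:7} concludes.


\section{Auxiliary properties}\label{sc:2}

The network is described by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$
receives data from the agents in $N_i=\{j \mid a_{ij}>0\}$. The following
assumption is in force throughout.
\begin{enumerate}
\item[{\bf (A1)}] $m\ge2$, the directed graph of the network is strongly
connected, and $a_i:=\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$.
\end{enumerate}
It holds for every connected undirected network with symmetric weights.
For $x=(x_i)_{i=1,\dots,m}$ set $g_i(x)=\sum_ja_{ij}(x_i-x_j)$ and
$g=(g_i)_{i=1,\dots,m}$. By (A1),
\begin{equation}\label{eq:2.1}
 \sum_ig_i(x)=0,\qquad
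 \langle g(x),x\rangle=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2 .
\end{equation}
The last sum vanishes only if $x_1=\dots=x_m$.

Fix $\alpha_0\in(0,\min_i 1/a_i]$. A {\em schedule} is any collection of numbers
$$
 \alpha^k_i\in\{0\}\cup[\alpha_0,1/a_i],\qquad \varepsilon^k_i\ge0,\qquad
 t^k_{ij}\in\{0,\dots,k\},\qquad k=0,1,\dots
$$
They are the step-size of agent $i$, its penalty parameter, and the time stamp of
its copy of the state of agent $j$. The index $k$ only orders events and need not
be known to the agents. The step $(i,k)$ is {\em active} if $\alpha^k_i>0$ and
{\em idle} otherwise. We put $t^k_{ij}=k$ if the step is idle or $j\notin N_i$,
in particular if $j=i$.

A schedule is {\em totally asynchronous} \cite{BT89} if each agent is active
infinitely often and $t^k_{ij}\to\infty$ for all $i,j$. A nondecreasing sequence
of positive integers $\{B_l\}$ is a {\em modulus} of the schedule if, for every
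$l\ge0$, each agent is active at some $k\in[l,l+B_l)$, and $t^k_{ij}\ge l$ whenever
$k\ge l+B_l$. A constant modulus means bounded delays.

An {\em array} is a family $u=(u^k_i)$ of numbers or vectors. When a step $(i,k)$
is understood, we write
$$
 \alpha=\alpha^k_i,\quad \gamma=\alpha^k_i\varepsilon^k_i,\quad
 w_i=1-\alpha a_i,\quad w_j=\alpha a_{ij}\ \ (j\ne i),
$$
$$
 u^+=u^{k+1}_i,\qquad u_{[j]}=u_j^{t^k_{ij}},\qquad Mu=\sum_jw_ju_{[j]} .
$$
So $Mu$ is a convex combination of the values available to agent $i$. At an idle
step, $\gamma=0$ and $Mu=u^k_i$. Relations in this notation are meant for all
steps. Limits, upper limits, and the symbol $o(1)$ refer to $k\to\infty$,
uniformly in $i$. Define the positive array $h$ by
\begin{equation}\label{eq:2.2}
 h^0_i=1,\qquad (1+\gamma)h^+=Mh .
\end{equation}

\begin{lemma}\label{lm:2.1}
Let $h\to0$ and $\lambda>0$. If a real array $u$ satisfies
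$(1+\lambda\gamma)u^+\le Mu+\gamma(\delta+o(1))$, then
$\limsup u\le\delta/\lambda$.
\end{lemma}
{\bf Proof.} Take $\delta'>\delta/\lambda$. There is $\bar k$ such that
$(1+\lambda\gamma)(u^+-\delta')\le M(u-\delta')$ for $k\ge\bar k$. Set
$c=\min\{\lambda,1\}$ and choose $C\ge0$ so that $u-\delta'\le Ch^c$ at all times
up to $\bar k$. This bound extends to all times by induction, since concavity of
the $c$-th power gives
$$
 M(h^c)\le(Mh)^c=(1+\gamma)^c(h^+)^c\le(1+\lambda\gamma)(h^+)^c .
$$
Hence $\limsup u\le\delta'$. \QED

For a bounded real array $\varphi$, define its average $\omega=R\varphi$ by
\begin{equation}\label{eq:2.3}
 \omega^0_i=0,\qquad (1+\gamma)\omega^+=M\omega+\gamma\varphi^+ .
\end{equation}
We call $\varphi$ {\em negligible} if it is bounded and $R\varphi\to0$.
Negligible arrays form a linear space. We call an array $z$ {\em slow} if
$\|z\|\le C$ and $\|z^+-Mz\|\le C\gamma$ for some constant $C$. Note that the values
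of a slow array at different agents need not be close.

\begin{lemma}\label{lm:2.2}
Let $h\to0$.

(a) A bounded array $\varphi$ is negligible if for each $\delta>0$ there is a
negligible $\varphi'$ with $\limsup|\varphi-\varphi'|\le\delta$.

(b) If $\varphi$ is negligible, $z$ is a slow array in $\R^n$, and
$\Psi:\R^n\to\R$ is continuous, then $\varphi\Psi(z)$ is negligible.
\end{lemma}
{\bf Proof.} Lemma \ref{lm:2.1} applied to $\pm R(\varphi-\varphi')$ gives
$\limsup|R\varphi-R\varphi'|\le\delta$, and (a) follows.

For (b), we first show that $\varphi z$ is negligible if $z$ is a real slow array.
Let $\omega=R\varphi$, so that $\omega\to0$ and
$\omega^+-M\omega=\gamma(\varphi^+-\omega^+)$. Fix $\eta>0$ and consider the array
$$
 Q=\eta z^2-\omega z+\eta^{-1}\omega^2 .
$$
This is a nonnegative convex quadratic form in $(\omega,z)$. Its value at
$(M\omega,Mz)$ is at most $MQ$, so the gradient inequality at $(\omega^+,z^+)$ yields
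\begin{align*}
 Q^+&\le MQ+(2\eta^{-1}\omega^+-z^+)(\omega^+-M\omega)+(2\eta z^+-\omega^+)(z^+-Mz)\\
 &\le MQ+\gamma\left(-\varphi^+z^++2\eta C^2+o(1)\right).
\end{align*}
Also $Q^+\le\eta C^2+o(1)$. Adding relation (\ref{eq:2.3}) for $P=R(\varphi z)$,
we obtain
$$
 (1+\gamma)(P+Q)^+\le M(P+Q)+\gamma\left(3\eta C^2+o(1)\right).
$$
By Lemma \ref{lm:2.1} and $Q\ge0$, we have $\limsup P\le3\eta C^2$. Since $\eta$ is
arbitrary and $\varphi$ can be replaced by $-\varphi$, it follows that $P\to0$.

Now let $z$ be a slow array in $\R^n$. Multiplying $\varphi$ by coordinates of $z$
one at a time proves (b) for monomials $\Psi$, hence for polynomials. The general
case follows from the Weierstrass theorem and (a), because $z$ is bounded. \QED

The last lemma of this section is a perturbed form of the agreement theorem in
\cite[Section 7.3]{BT89}. We include the usual argument.

\begin{lemma}\label{lm:2.3}
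Let the schedule have a constant modulus $B$, and let
$\sup_{i,k}\alpha^k_ia_i<1$. If $z^+-Mz\to0$, then $z^k_i-z^k_j\to0$ for all $i,j$.
\end{lemma}
{\bf Proof.} We may take $z$ real. Let $w_0\in(0,1)$ be a lower bound for $w_i$
at all steps and for $w_j$, $j\in N_i$, at active steps. For $k\ge B$, let $D_k$ be
the length of the smallest interval containing all $z^l_j$ with $k-B\le l\le k$.

Suppose first that $z^+=Mz$ from time $k$ on. Then all later values stay in this
interval. After a shift and a possible change of sign, the interval is $[0,D_k]$ and
$z^k_1\ge D_k/2$. The bound $z^l_i\ge w_0^{l-k}D_k/2$ passes from $l$ to $l+1$,
since $w_i\ge w_0$. If it holds for an agent $j\in N_i$ at all times $l\ge l'$, then it
holds for $i$ at all times $l\ge l'+2B$, because $i$ has an active step in
$[l'+B,l'+2B)$. So it holds for all agents when $l\ge k+2B(m-1)$. With $T=2Bm$ we
get $D_{k+T}\le(1-w_0^T/2)D_k$.

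In general, $z$ differs by $o(1)$ during $T$ steps from its unperturbed
continuation. Hence $D_{k+T}\le(1-w_0^T/2)D_k+o(1)$, and $D_k\to0$. \QED


\section{The problem re-formulation and an asynchronous penalty method}\label{sc:3}

Let
$$
 E=\{x\in X \mid \langle g(x),y-x\rangle\ge0\ \ \forall y\in X\}.
$$
If the weights are symmetric, then $g$ is the gradient of the penalty function
$p(x)=\frac14\sum_{i,j}a_{ij}\|x_i-x_j\|^2$, and $E$ is the set of its minimizers
on $X$. A cycle with equal weights gives the function $p$ of \cite{Kon20}.
We consider the problem
\begin{equation}\label{eq:3.1}
 \min_{x\in E}\to f(x)=\sum_{i=1}^mf_i(x_i).
\end{equation}
Its solution set is denoted by $S$, and $S_i=\{x_i \mid x\in S\}$ is the optimal
set of agent $i$. Our assumptions on the data are as follows.
\begin{enumerate}
\item[{\bf (A2)}] The sets $X_i\subset\R^n$ are convex and closed, the functions
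$f_i:\R^n\to\R$ are convex, and $S$ is nonempty.
\item[{\bf (A3)}] The set $S$ is bounded.
\end{enumerate}
Both follow from the assumptions of \cite{Kon20}. Unlike coercivity of $f$ on $X$,
they do not require any single $f_i$ to be bounded below on $X_i$.

\begin{lemma}\label{lm:3.1}
Let the sets $X_i$ be convex and closed, and let $x^*\in E$. Set $Y_i=X_i-x^*_i$,
$Y=\bigcap_iY_i$, and $b_i=g_i(x^*)$. Then
$E=\{(x^*_i+v)_{i=1,\dots,m} \mid v\in Y\}$ and
\begin{equation}\label{eq:3.2}
 \langle b_i,y-v\rangle\ge0\qquad\forall y\in Y_i,\ \forall v\in Y .
\end{equation}
\end{lemma}
{\bf Proof.} If $x\in E$, then adding the inequalities for $x$ and $x^*$ gives
$\langle g(x-x^*),x-x^*\rangle\le0$. By (\ref{eq:2.1}), all the differences
$x_i-x^*_i$ are equal to one vector $v$, and $v\in Y$.

Conversely, let $v\in Y$ and $x_i=x^*_i+v$. Then $x\in X$, $g(x)=g(x^*)$, and
$\langle g(x^*),x-x^*\rangle=\langle\sum_ib_i,v\rangle=0$. Hence
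$\langle g(x),y-x\rangle=\langle g(x^*),y-x^*\rangle\ge0$ for $y\in X$, that is,
$x\in E$. Changing only the $i$-th block of $x$ in this inequality gives
(\ref{eq:3.2}). \QED

If the constraints are consistent, we can take $x^*$ with equal blocks. The lemma
then shows that (\ref{eq:3.1}) is equivalent to (\ref{eq:1.1}) and that each $S_i$
is the solution set of (\ref{eq:1.1}).

\medskip
\noindent{\bf Method (APM).} Take a point $x^0\in X$ and a schedule. At an idle
step set $x^{k+1}_i=x^k_i$. At an active step let $x^{k+1}_i$ solve the problem
\begin{equation}\label{eq:3.3}
 \min_{z\in X_i}\to\Big\{\varepsilon^k_if_i(z)
 +\Big\langle\sum_{j\in N_i}a_{ij}\big(x^k_i-x_j^{t^k_{ij}}\big),z\Big\rangle
 +(2\alpha^k_i)^{-1}\|z-x^k_i\|^2\Big\}.
\end{equation}
\medskip

This is the local subproblem of \cite{Kon20} with delayed data. The step-sizes
used there satisfy $\alpha a_i<1$, so they are all admitted. In both the idle and
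the active case, $x^+$ minimizes $\gamma f_i(z)+\frac12\|z-Mx\|^2$ over $X_i$.

From now on, under (A2) we fix $x^*\in S$ and use the notation of
Lemma \ref{lm:3.1}. We also set
$$
 v^k_i=x^k_i-x^*_i,\qquad F_i(v)=f_i(x^*_i+v),\qquad F=\sum_iF_i,
$$
and denote by $V$ the set of minimizers of $F$ on $Y$. Then $0\in V$,
$S=\{(x^*_i+v)_{i=1,\dots,m} \mid v\in V\}$, and $S_i=x^*_i+V$. We write $\pi_Z$ for
the projection onto a set $Z$ and $d_Z$ for the distance to it.

\begin{lemma}\label{lm:3.2}
Let (A2) hold. For each $z\in Y$, each $\zeta\in\partial F_i(z)$, and each nonempty
convex closed set $Z\subset Y$, we have
\begin{gather}
 \|v^+-z\|\le\|Mv-z\|+\gamma\|\zeta\|, \label{eq:3.4}\\
 d_Z^2(v^+)\le M\big(d_Z^2(v)\big)-2\gamma\big[F_i(v^+)-F_i(\pi_Zv^+)\big], \label{eq:3.5}\\
 \|v^+\|^2+\sum_jw_j\|v_{[j]}-v^+\|^2\le M\big(\|v\|^2\big)
 -2\gamma\big[F_i(v^+)-F_i(0)\big]. \label{eq:3.6}
\end{gather}
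\end{lemma}
{\bf Proof.} Since $Mx=x^*_i-\alpha b_i+Mv$, the point $v^+$ minimizes
$\gamma F_i(y)+\frac12\|y-Mv+\alpha b_i\|^2$ over $Y_i$. The optimality condition
at $z\in Y$ reads
$$
 \gamma\big[F_i(z)-F_i(v^+)\big]+\langle v^+-Mv+\alpha b_i,z-v^+\rangle\ge0 .
$$
By (\ref{eq:3.2}), $\langle b_i,z-v^+\rangle\le0$, hence
\begin{equation}\label{eq:3.7}
 \langle v^+-Mv,v^+-z\rangle\le\gamma\big[F_i(z)-F_i(v^+)\big].
\end{equation}
The left side is at least $\|v^+-z\|^2-\|Mv-z\|\,\|v^+-z\|$, and the right side is at
most $\gamma\|\zeta\|\,\|v^+-z\|$. This gives (\ref{eq:3.4}). The function $d_Z^2$ is
convex with gradient $2(v-\pi_Zv)$, so
$$
 d_Z^2(v^+)\le M\big(d_Z^2(v)\big)+2\langle v^+-Mv,v^+-\pi_Zv^+\rangle,
$$
and (\ref{eq:3.7}) with $z=\pi_Zv^+$ gives (\ref{eq:3.5}). Finally, the left side of
(\ref{eq:3.6}) equals $M(\|v\|^2)+2\langle v^+-Mv,v^+\rangle$, and we apply
(\ref{eq:3.7}) with $z=0$. \QED


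\section{The convergence criterion}\label{sc:4}

The {\em test problem} has $n=m$, $X_i=\R^m$, and
$f_i(v)=\frac12\|v-e_i\|^2$. It satisfies (A2)--(A3), and each $S_i$ consists of the
point $m^{-1}{\bf 1}$, where ${\bf 1}=(1,\dots,1)^\top$. Started from zero, (APM)
generates for this problem the array
\begin{equation}\label{eq:4.1}
 q^0_i=0,\qquad (1+\gamma)q^+=Mq+\gamma e_i .
\end{equation}
Our condition on the schedule is that this run converges to the solution.
\begin{enumerate}
\item[{\bf (T)}] $q^k_i\to m^{-1}{\bf 1}$ as $k\to\infty$, for $i=1,\dots,m$.
\end{enumerate}
For $l=1,\dots,m$, let $\chi^l$ be the array that equals $1-1/m$ at agent $l$ and
$-1/m$ at the other agents, at all times.

\begin{lemma}\label{lm:4.1}
Condition (T) holds if and only if $h\to0$ and all the arrays $\chi^l$ are
negligible. In this case the schedule is totally asynchronous and $\gamma\to0$.
\end{lemma}
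{\bf Proof.} Comparison of (\ref{eq:4.1}) with (\ref{eq:2.2}) and (\ref{eq:2.3})
shows that
$$
 \langle q,{\bf 1}\rangle=1-h,\qquad \langle q,e_l\rangle=R\chi^l+(1-h)/m .
$$
This proves the first assertion. Let (T) hold. Since $h$ is positive and tends to
zero, each agent is active infinitely often. The coordinates of $q$ lie in $[0,1]$,
so for $l\ne i$ we have
\begin{equation}\label{eq:4.2}
 (1+\gamma)\langle q^+,e_l\rangle=\langle Mq,e_l\rangle\le1 .
\end{equation}
Hence $\gamma$ is bounded and $Mh=(1+\gamma)h^+\to0$. At active steps,
$\alpha_0a_{ij}h_{[j]}\le Mh$ for $j\in N_i$. As $h$ is positive, this forces
$t^k_{ij}\to\infty$. Consequently $Mq\to m^{-1}{\bf 1}$, and (\ref{eq:4.2}) gives
$\gamma\to0$. \QED

We next show that a bounded run approaches the set $Y$.

\begin{lemma}\label{lm:4.2}
Let (A2) hold, let the schedule be totally asynchronous with $\gamma\to0$, and let
$\|v\|\le\rho$. Then $d_Y(v)\to0$.
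\end{lemma}
{\bf Proof.} Fix $\eta>0$, and set $G(y)=d_Y^2(y)+\eta\|y\|^2$ and
$G^*=\limsup G(v)$. By (\ref{eq:3.5}) with $Z=Y$ and (\ref{eq:3.6}),
\begin{equation}\label{eq:4.3}
 G(v^+)+\eta\sum_jw_j\|v_{[j]}-v^+\|^2\le M\big(G(v)\big)+o(1)\le G^*+o(1).
\end{equation}
There is a point $\bar v$ with $G(\bar v)=G^*$ that is a limit point of
$\{v^k_i\}_k$ for some $i$. Agent $i$ changes its state only at active steps and has
infinitely many of them, so $v^+\to\bar v$ along a sequence of its active steps.
Along this sequence, (\ref{eq:4.3}) and $w_j\ge\alpha_0a_{ij}$ give
$v_{[j]}\to\bar v$ for each $j\in N_i$. Since $t^k_{ij}\to\infty$, the point $\bar v$ is
also a limit point of $\{v^k_j\}_k$.

By strong connectivity, the same is true for all agents $j$. Hence $\bar v\in Y_j$
for all $j$, that is, $\bar v\in Y$. We conclude that
$\limsup d_Y^2(v)\le G^*\le\eta\rho^2$, where $\eta$ is arbitrary. \QED

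The following lemma is the main step. It says that, on average, each agent may be
treated as if it held the mean of all the local functions.

\begin{lemma}\label{lm:4.3}
Let (A2) and (T) hold, and let $\|v\|\le\rho$. Let $\Psi_1,\dots,\Psi_m:\R^n\to\R$ be
continuous and $\bar\Psi=m^{-1}\sum_l\Psi_l$. Then the array
$\varphi^k_i=\Psi_i(v^k_i)-\bar\Psi(v^k_i)$ is negligible.
\end{lemma}
{\bf Proof.} The array $v$ need not be slow, so we approximate it by slow arrays.
For $\lambda>0$ define $z$ by
$$
 z^0_i=0,\qquad (1+\lambda\gamma)z^+=Mz+\lambda\gamma\,\pi_Yv^+ .
$$
Since $0\in Y$, we have $\|\pi_Yv\|\le\rho$. By induction, $z$ takes values in the
convex set $K=\{y\in Y \mid \|y\|\le\rho\}$. Moreover,
$z^+-Mz=\lambda\gamma(\pi_Yv^+-z^+)$, so $z$ is slow.

Let $\Lambda$ bound the norms of the subgradients of all $F_i$ on $K$. We have
$$
 (1+\lambda\gamma)(v^+-z^+)=(v^+-Mz)+\lambda\gamma(v^+-\pi_Yv^+).
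$$
Applying (\ref{eq:3.4}) at the point $Mz\in K$, we get
$$
 (1+\lambda\gamma)\|v^+-z^+\|\le M\big(\|v-z\|\big)
 +\gamma\big(\Lambda+\lambda d_Y(v^+)\big).
$$
By Lemmas \ref{lm:4.1} and \ref{lm:4.2}, $d_Y(v)\to0$. Lemma \ref{lm:2.1} now gives
$\limsup\|v-z\|\le\Lambda/\lambda$.

Note that $\varphi=\sum_l\chi^l\Psi_l(v)$. The array
$\varphi'=\sum_l\chi^l\Psi_l(z)$ is negligible by Lemmas \ref{lm:4.1} and
\ref{lm:2.2}(b). The functions $\Psi_l$ are uniformly continuous on the ball of radius
$\rho$, so $\limsup|\varphi-\varphi'|$ is arbitrarily small for large $\lambda$.
It remains to use Lemma \ref{lm:2.2}(a). \QED

\begin{theorem}\label{thm:4.1}
For an arbitrary schedule on a network satisfying (A1), the following statements
are equivalent.

(i) Condition (T) holds.

(ii) For every $n$, all data satisfying (A2)--(A3), and every $x^0\in X$, the
sequence $\{x^k\}$ generated by (APM) is bounded and
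\begin{equation}\label{eq:4.4}
 \lim_{k\to\infty}\dist(x^k_i,S_i)=0,\qquad i=1,\dots,m .
\end{equation}
\end{theorem}
{\bf Proof.} Statement (i) is the particular case of (ii) for the test problem.
Let (i) hold. Relation (\ref{eq:4.4}) means that $d_V(v)\to0$.

{\em Step 1: bounded runs.} Suppose that $\|v\|\le\rho$. Set
$\Psi_i(y)=F_i(y)-F_i(\pi_Vy)$. These functions are continuous, and
$\bar\Psi(y)=(F(y)-F(0))/m$. Let $\varphi$ be as in Lemma \ref{lm:4.3} and
$\omega=R\varphi$. Then $\omega\to0$ and
$$
 \omega^+=M\omega+\gamma\big(\Psi_i(v^+)-\bar\Psi(v^+)-\omega^+\big).
$$
Combining this with (\ref{eq:3.5}) for $Z=V$, we see that the array
$u=d_V^2(v)+2\omega$ satisfies
\begin{equation}\label{eq:4.5}
 u^+\le Mu-2\gamma\big(\bar\Psi(v^+)+\omega^+\big).
\end{equation}
Fix $\delta>0$. On the compact set $K=\{y\in Y \mid \|y\|\le\rho\}$, the function
$\bar\Psi$ is nonnegative and vanishes only on $V$. So it is bounded away from zero on
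the part of $K$ where $d_V^2\ge\delta$, and there is $\kappa>0$ such that
$$
 2\bar\Psi(y)\ge\kappa\big(d_V^2(y)-\delta\big)\qquad\forall y\in K .
$$
We take $y=\pi_Yv^+$. Lemma \ref{lm:4.2} and uniform continuity give
$2\bar\Psi(v^+)\ge\kappa(u^+-\delta)-o(1)$. Thus (\ref{eq:4.5}) implies
$$
 (1+\kappa\gamma)u^+\le Mu+\gamma\big(\kappa\delta+o(1)\big).
$$
By Lemma \ref{lm:2.1}, $\limsup d_V^2(v)=\limsup u\le\delta$. Hence $d_V(v)\to0$.

{\em Step 2: every run is bounded.} By (A3), $V$ lies in the open ball of some radius
$\rho$ about the origin. Replace each $X_i$ by
$\hat X_i=\{y\in X_i \mid \|y-x^*_i\|\le\rho\}$. The point $x^*$ belongs to the set $E$
of the new problem, so Lemma \ref{lm:3.1} shows that this problem has the same solution
set $S$. Let $\hat x$ be the run of (APM) for the new problem, with the same
schedule and $\hat x^0=x^*$. It is bounded. By Step 1 there is $\bar k$ such that
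$\|\hat x^k_i-x^*_i\|<\rho$ for all $i$ and all $k\ge\bar k$.

For $k\ge\bar k$ the added constraints are therefore inactive. By convexity,
$\hat x^+$ then minimizes $\gamma f_i(z)+\frac12\|z-M\hat x\|^2$ over the whole set
$X_i$. Proximal mappings are nonexpansive, hence
$$
 \|x^+-\hat x^+\|\le M\big(\|x-\hat x\|\big)\qquad\mbox{for }k\ge\bar k .
$$
So $\|x-\hat x\|$ never exceeds its maximum over the times up to $\bar k$. The run $x$
is bounded, and Step 1 applies to it. \QED

If the schedule is formed during the computation, the theorem applies to the
schedule that actually occurs. For consistent constraints, (\ref{eq:4.4}) says that
all the limit points of each agent solve (\ref{eq:1.1}). In two cases it also gives
convergence of the joint vector.

\begin{corollary}\label{cor:4.1}
Let (A2), (A3), and (T) hold.

(a) If problem (\ref{eq:3.1}) has a unique solution, then $\{x^k\}$ converges to it.

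(b) If the schedule has a constant modulus and $\sup_{i,k}\alpha^k_ia_i<1$, then
$\dist(x^k,S)\to0$.
\end{corollary}
{\bf Proof.} Part (a) is immediate. For (b), apply (\ref{eq:3.4}) with
$z=\pi_V(Mv)$. Since $V$ is bounded, for some constant $C$ we have
$$
 \|v^+-Mv\|\le2d_V(Mv)+C\gamma\le2M\big(d_V(v)\big)+C\gamma\to0 .
$$
Lemma \ref{lm:2.3} gives $v^k_i-v^k_1\to0$. Hence the distance from $x^k$ to the point
$(x^*_i+\pi_Vv^k_1)_{i=1,\dots,m}\in S$ tends to zero. \QED

Section \ref{sc:6} shows that (b) may fail for unbounded delays.


\section{Implementation issues}\label{sc:5}

\subsection{Synchronous networks}

We call a schedule {\em synchronous} if $t^k_{ij}=k$ and $\alpha^k_i=\alpha$ for all
$i,j,k$, where $\alpha>0$ and $\alpha a_i<1$. Condition (T) then takes a closed form.
It is analogous to the decomposition condition on the noise in stochastic
approximation; see \cite{WCK96}.

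\begin{theorem}\label{thm:5.1}
Let the schedule be synchronous and $\sigma_k=m^{-1}\sum_i\varepsilon^k_i$. Then (T)
holds if and only if
\begin{equation}\label{eq:5.1}
 \sigma_k\to0,\qquad\sum_k\sigma_k=\infty,\qquad
 \varepsilon^k_i=(1+o(1))\sigma_k+\beta^k_i,\quad i=1,\dots,m,
\end{equation}
for some numbers $\beta^k_i$ such that each series $\sum_k\beta^k_i$ converges.
\end{theorem}
{\bf Proof.} By Lemma \ref{lm:4.1}, (T) implies $\sigma_k\to0$, so we may assume this
in both directions. Then $q^+-Mq=\gamma(e_i-q^+)\to0$, and $q^k_i-q^k_j\to0$ by
Lemma \ref{lm:2.3}. Therefore (T) means that $y^k=\sum_iq^k_i-{\bf 1}$ tends to zero.
Summing (\ref{eq:4.1}) over $i$ and using (\ref{eq:2.1}), we get
$y^{k+1}-y^k=\alpha\sum_i\varepsilon^k_i(e_i-q^{k+1}_i)$. Here
$q^{k+1}_i=(y^{k+1}+{\bf 1})/m+o(1)$, hence
\begin{equation}\label{eq:5.2}
 (1+\alpha\sigma_k)y^{k+1}=y^k+\alpha(\varepsilon^k-\sigma_k{\bf 1})+o(1)\sigma_k,
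\end{equation}
where $\varepsilon^k=(\varepsilon^k_1,\dots,\varepsilon^k_m)^\top$.

If (T) holds, then (\ref{eq:5.2}) gives the last relation in (\ref{eq:5.1}) with
$\beta^k=(y^{k+1}-y^k)/\alpha$. Also, $h\to0$ and
$h^k_i\ge\prod_{l<k}(1+\alpha m\sigma_l)^{-1}$, so $\sum_k\sigma_k=\infty$.

Conversely, let (\ref{eq:5.1}) hold and set
$\tilde y^k=y^k+\alpha\sum_{l\ge k}\beta^l$. Then (\ref{eq:5.2}) becomes
$(1+\alpha\sigma_k)\tilde y^{k+1}=\tilde y^k+o(1)\sigma_k$. Since
$\sum_k\sigma_k=\infty$, we obtain $\tilde y^k\to0$, and so $y^k\to0$. \QED

For example, let $\varepsilon^k_i=m/(k+1)$ if $k\equiv i \pmod m$, and
$\varepsilon^k_i=0$ otherwise. Then (\ref{eq:5.1}) holds by Dirichlet's test. Only one
agent uses its cost function in each round, and both parts of (\ref{eq:1.2}) fail.

Method (DPM) is a run of (APM) with a synchronous schedule whose parameters are
constant within each stage. Its stages are finite under the assumptions of
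\cite{Kon20}, as shown there. The next statement therefore contains the convergence
assertion of that paper.

\begin{corollary}\label{cor:5.1}
Let (A2)--(A3) and (\ref{eq:1.2}) hold, and let each stage of (DPM) be finite.

(a) If the sum of $\sigma_k$ over all the inner iterations diverges, in particular if
$\sum_s\varepsilon^s_1=\infty$, then $\dist(x^k,S)\to0$ for the whole sequence of inner
iterates, whatever the tolerances $\theta_s$ are.

(b) If (\ref{eq:1.3}) holds, then $\{u^s\}$ is bounded and all its limit points belong
to $S$.
\end{corollary}
{\bf Proof.} Part (a) follows from Theorem \ref{thm:5.1} with $\beta^k_i=0$ and
Corollary \ref{cor:4.1}(b). For (b), it remains to consider the case
$\sum_k\sigma_k<\infty$. Then (\ref{eq:3.4}) with $z=0$ shows that the run is bounded,
and we can finish as in \cite{Kon20}. The optimality conditions for the last step of
stage $s$ give
$$
 \langle g(u^s-x^*),u^s-x^*\rangle+\langle g(x^*),u^s-x^*\rangle
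 +\sum_i\varepsilon^s_i\big[f_i(u^s_i)-f_i(x^*_i)\big]\le C\theta_s
$$
for some constant $C$. The first two terms are nonnegative, so the first one tends
to zero. By (\ref{eq:2.1}) and Lemma \ref{lm:3.1}, each limit point $\bar u$ lies in
$E$. Dropping these two terms and dividing by $\varepsilon^s_1$ gives
$f(\bar u)\le f(x^*)$ in the limit. \QED

\subsection{Networks with growing delays}

Let $\{\sigma_k\}$ now be a given positive nonincreasing sequence tending to zero.
We say that a schedule {\em follows} $\{\sigma_k\}$ if $\varepsilon^k_i/\sigma_k\to1$
along the active steps. This is the asynchronous form of (\ref{eq:1.2}). It places no
restriction on the relative update rates.

\begin{theorem}\label{thm:5.2}
(i) A schedule following $\{\sigma_k\}$ satisfies (T) if and only if $h\to0$.

(ii) Let $\{B_l\}$ be a nondecreasing sequence of positive integers, $k_0=0$, and
$k_{r+1}=k_r+B_{k_r}$. All the schedules that follow $\{\sigma_k\}$ and have modulus
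$\{B_l\}$ satisfy (T) if and only if $\sum_r\sigma_{k_r}=\infty$.
\end{theorem}
{\bf Proof.} (i) By Lemma \ref{lm:4.1}, we have to show that $h\to0$ makes each
$\chi^l$ negligible. Let $\chi=\pm\chi^l$, with value $\chi_i$ at agent $i$, and
$\omega=R\chi$. By (\ref{eq:2.1}) with $n=1$, the linear map $g:\R^m\to\R^m$ has the
constant vectors as its kernel, so its range consists of all the vectors with zero
sum. Hence there is $\xi\in\R^m$ with $g_i(\xi)=-\chi_i$ for all $i$. Adding a
constant, we may assume $\xi\ge0$.

Set $y^k_i=\sigma_k\xi_i$. Since $\{\sigma_k\}$ is nonincreasing,
$$
 My\ge\sigma_k\sum_jw_j\xi_j=\sigma_k\xi_i+\alpha\sigma_k\chi_i
 \ge y^++\gamma\big(\chi_i-o(1)\big).
$$
Together with (\ref{eq:2.3}) and $y\to0$, this gives
$(1+\gamma)(\omega+y)^+\le M(\omega+y)+\gamma\,o(1)$. By Lemma \ref{lm:2.1},
$\limsup\omega\le0$ for both signs of $\chi$, as required.

(ii) Let $H_r=\sup\{h^k_i \mid k\ge k_r,\ i=1,\dots,m\}$. For large $r$, each active step
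with $k\in[k_{r+1},k_{r+3})$ gives
$$
 h^+\le H':=H_r/(1+\alpha_0\sigma_{k_{r+3}}/2).
$$
Every agent is active in $[k_{r+1},k_{r+2})$, so $h^k_i\le H'$ for
$k\in[k_{r+2},k_{r+3}]$. The steps with $k\ge k_{r+3}$ use only time stamps not less than
$k_{r+2}$, and $h^+\le Mh$. Hence $H_{r+2}\le H'$. If $\sum_r\sigma_{k_r}=\infty$, then by
monotonicity the sum over odd $r$ also diverges. So $h\to0$, and (i) applies.

If the series converges, let all the agents be active exactly at the times $k_r$,
with $\alpha^k_i=\alpha_0$, $\varepsilon^k_i=\sigma_k$, and $t^k_{ij}=k$. Each interval
$[l,l+B_l)$ contains some $k_r$, so this schedule has modulus $\{B_l\}$. But
$h\ge\prod_r(1+\alpha_0\sigma_{k_r})^{-1}>0$, and (T) fails. \QED

If $B_l$ is of exact order $l^\mu$ with $0\le\mu<1$, then $k_r$ is of exact order
$r^{1/(1-\mu)}$. Hence the parameters $\sigma_k=(k+1)^{-\nu}$, $\nu>0$, guarantee
convergence if and only if $\mu+\nu\le1$.

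The agents can also satisfy (T) without knowing $k$ or the modulus. We give two rules.

\medskip
\noindent{\em Rule 1 (no additional messages).} Let $n^k_i$ be the number of active
steps of agent $i$ before time $k$, and set $\varepsilon^k_i=1/\ln\ln(n^k_i+3)$. Suppose
that $B_l=O(l^\mu)$ for some unknown $\mu<1$. Then $ck^{1-\mu}\le n^k_i\le k$ for some
$c>0$ and all large $k$. So the schedule follows $\sigma_k=1/\ln\ln(k+3)$. The numbers
$k_r$ grow at most polynomially, and (T) holds by Theorem \ref{thm:5.2}(ii).

\medskip
\noindent{\em Rule 2 (one integer per message).} Let the schedule be totally
asynchronous, and let each $t^k_{ij}$ be nondecreasing along the active steps of agent
$i$. Each agent sends a counter with its state, similarly to \cite{Lam78,ZY}. It starts
from $c^0_i=0$ and at an active step sets
$$
 c^+=1+\min_{j\in N_i\cup\{i\}}c_{[j]},\qquad \varepsilon^k_i=1/c^+ .
$$
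By induction on $k$, the counters are nondecreasing and $c^k_i\le1+c^k_j$ for
$j\in N_i$. So they differ by at most $m-1$, and they tend to infinity by total
asynchrony. The schedule therefore follows $\sigma_k=1/(1+\min_ic^k_i)$. Another
induction gives $h^k_i\le\prod_{s=1}^{c^k_i}(1+\alpha_0/s)^{-1}\to0$, and (T) holds by
Theorem \ref{thm:5.2}(i).


\section{Application to the feasibility problem}\label{sc:6}

Let $f_i\equiv0$ and $E\ne\varnothing$, so that $S=E$. The method becomes
$x^+=\pi_{X_i}(Mx)$ and does not depend on the penalty parameters, which we may set
to zero. By (\ref{eq:3.4}) with $z=0$, each run is bounded. Lemma \ref{lm:4.2} then
gives (\ref{eq:4.4}) for every totally asynchronous schedule, even if $E$ is unbounded.

In this case the agents may approach their optimal sets without approaching each
other. The following example adapts the one in \cite[Section 7.1]{BT89}.

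\medskip
\noindent{\em Example.} Let $m=2$, $n=1$, $a_{12}=a_{21}=1$, $X_1=X_2=[-1,1]$,
$\alpha^k_i=1/2$, $\varepsilon^k_i=(k+1)^{-1/2}$, and $x^0=(1,-1)$. Divide the time into
phases $s=1,2,\dots$ of length $s+1$. Throughout a phase, each agent uses the state
that the other one had at its beginning. This schedule has a modulus of order
$l^{1/2}$, so it satisfies (T) by Theorem \ref{thm:5.2}. Phase $s$ maps $(y,-y)$ to
$-(1-2^{-s})(y,-y)$. Hence $|x^k_1-x^k_2|\ge2\prod_{s\ge1}(1-2^{-s})>0$ at the end of each
phase, and $\dist(x^k,S)$ does not tend to zero. Thus (\ref{eq:4.4}) cannot be replaced
by $\dist(x^k,S)\to0$ in Theorem \ref{thm:4.1}.

\medskip
Regularization removes this effect. Take $f_i(v)=\frac12\|v\|^2$. Then $S$ consists of
the element of $E$ with the least norm. By Corollary \ref{cor:4.1}(a), the whole
sequence $\{x^k\}$ converges to this element for every schedule satisfying (T).


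\section{Conclusions}\label{sc:7}

We found a necessary and sufficient condition under which a schedule of the
decentralized penalty iteration solves all convex problems with nonempty bounded
solution sets, including those with inconsistent constraints. The condition is
convergence on one least squares problem. It yields exact parameter conditions for
synchronous networks and for delays with a given modulus, as well as local rules
that need no stopping test. The results are asymptotic. We have not obtained rates,
nor convergence to a single point when the solution is not unique. These questions,
and step-sizes that are not bounded away from zero, are left for further work.


\end{document}
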